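# A Sharp PAC-Bayesian Oracle Inequality for Matrix Completion under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrix completion with the spectral scaled Student prior when each sampled position may depend on earlier observations. A clipped version of the tempered posterior mean satisfies an oracle inequality with leading constant 1, without knowledge of the rank or of the sampling rule. For an $m\times p$ matrix, rank $r$ and $n$ observations, the main remainder is $(d/n)\log(e+\min\{\kappa,n/d\})$, where $d=r(m+p)$ and $\kappa$ measures the non-uniformity of the sampling. It has no logarithm under near-uniform sampling. Under adaptive sampling, no estimator can improve this term. Under unrestricted independent sampling, no fixed prior removes the logarithm, even if the rank is known.

## 1 Introduction

Recommender systems, imputation and image restoration all require estimating a matrix from a few noisy entries. Penalized methods have been studied closely since Candès and Recht (2009). Koltchinskii et al. (2011) obtained an oracle inequality with leading constant 1, for a known sampling distribution and with a logarithmic factor. For exactly low-rank matrices and near-uniform sampling, that factor was removed by Klopp (2015), Chen et al. (2019) and Liu and Weng (2024).

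Bayesian methods use either priors on the factors (Salakhutdinov and Mnih, 2008) or priors on the spectrum (Yang et al., 2018; Dalalyan, 2020). For the first kind, Mai and Alquier (2015) proved an oracle inequality with leading constant 3 under any sampling distribution. For the spectral scaled Student prior, Mai (2021) gave the leading constant $1+\delta$ and the remainder $r(m+p)\log(mp)/n$. That paper asks whether the constant can be 1, and records the conjecture that the logarithm is an artefact of the proof. Both results assume independent positions, although a recommender system chooses what to show from the ratings it has received.

In this paper we drop the independence assumption and address both questions for the Student prior. The leading constant can be 1 under every sampling rule. The factor $\log(mp)$ becomes the logarithm of the non-uniformity of the sampling, at the price of an additive term of order $r^2\log(mpn)/n$ (Theorem 1). Two lower bounds show that the remaining logarithm in the main term is necessary (Theorems 2 and 3).

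## 2 Bayesian matrix completion

### 2.1 Model

Let $M^*\in\mathbb R^{m\times p}$ be unknown. We observe positions $X_i\in[m]\times[p]$ and values
$$Y_i=M^*_{X_i}+\mathcal E_i,\qquad i=1,\dots,n.$$
Let $\Pi^{(i)}$ be the law of $X_i$ given the first $i-1$ observations. Put
$$\Pi=\frac1n\sum_{i=1}^n\Pi^{(i)},\qquad \|A\|_{F,\Pi}^2=\sum_{ij}\Pi_{ij}A_{ij}^2 .$$
For i.i.d. positions, $\Pi$ is the usual sampling distribution. In general it is random. For $\kappa\in[1,\infty]$, call $\Pi$ *$\kappa$-regular* if, for all $i,j$,
$$\Pi_{ij}\ge\frac1{\kappa mp},\qquad \sum_{l}\Pi_{il}\le\frac\kappa m,\qquad \sum_l\Pi_{lj}\le\frac\kappa p .$$
The uniform distribution is 1-regular, and every distribution is $\infty$-regular.

Let $L$ be a bound on the entries of $M^*$, and let $T$ clip entries to $[-2L,2L]$. Define
$$h(x)=L\min\{(|x|-2L)_+,L\},\qquad g(M)=\frac{\|M-TM\|_F^2}{mp},$$
$$\hat R(M)=\frac1n\sum_{i=1}^n\big[(Y_i-TM_{X_i})^2+h(M_{X_i})\big].$$
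For a prior $\pi$, $\lambda>0$ and $\gamma\in[0,1]$, our estimator is
$$\hat M_\lambda=\int TM\,\hat\rho_\lambda(dM),\qquad \hat\rho_\lambda(dM)\propto e^{-\lambda[\hat R(M)+\gamma g(M)]}\pi(dM).\tag{1}$$

On the box $\|M\|_\infty\le2L$, the map $T$ is the identity and $h=g=0$. So (1) differs from the estimator of Mai (2021) only in how it treats entries outside the box. The PAC-Bayesian bound used in that paper also calls for such a treatment: Mai and Alquier (2015) prove it for matrices in the box, whereas the Student prior has unbounded support.

### 2.2 Low-rank promoting prior

We use the spectral scaled Student prior
$$\pi(M)\propto\det(\tau^2\mathbf I_m+MM^\top)^{-(p+m+2)/2},\qquad \tau=L/Q^4,\quad Q=2mpn.\tag{2}$$
The scale $\tau$ involves neither the rank nor the sampling rule.

### 2.3 Theoretical guarantees

**Assumption 1.** $\|M^*\|_\infty\le L$ for a known $L>0$.

**Assumption 2.** For known $\sigma,\xi>0$, conditionally on $X_i$ and the earlier observations, $\mathbb E\mathcal E_i=0$, $\mathbb E\mathcal E_i^2\le\sigma^2$, and $\mathbb E|\mathcal E_i|^k\le\sigma^2k!\,\xi^{k-2}$ for all $k\ge3$.

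Write $\bar\sigma^2=L^2+\sigma^2+L\xi$. For $1\le r\le\min(m,p)$, write $d=r(m+p)$. We read $\kappa/0$ as $\infty$.

**Theorem 1.** *There are numerical constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and let $0<\lambda\le\lambda^*:=cn/\bar\sigma^2$. Fix $\varepsilon\in(0,1)$, $\kappa\in[1,\infty]$ and $\bar M$ of rank at most $r$. Suppose that $\|\bar M\|_\infty\le2L$ or that $\gamma\le1/(2\kappa)$. Then, outside an event of probability at most $\varepsilon$, whenever $\Pi$ is $\kappa$-regular,*
$$\|\hat M_\lambda-M^*\|^2_{F,\Pi}\le\int\|TM-M^*\|_{F,\Pi}^2\,d\hat\rho_\lambda\le\|\bar M-M^*\|^2_{F,\Pi}+\frac C\lambda\Big(\mathcal R+\log\frac1\varepsilon\Big),$$
*where*
$$\mathcal R=d\log\Big(e+\min\Big\{\frac\kappa\gamma,\frac{\lambda\|\bar M\|_\infty^2}{d}\Big\}\Big)+r^2\log\Big(Q+\frac{\|\bar M\|_\infty}L\Big).$$
*For $\kappa=\infty$, the exceptional event does not depend on $\bar M$ or $r$.*

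One may therefore take the infimum over $\bar M$ when $\Pi$ is deterministic, and also for random $\Pi$ when $\kappa=\infty$. The choice $\gamma=0$, $\kappa=\infty$ gives the inequality of Mai (2021) with $\delta=0$, under any sampling rule. With $\gamma=1/2$ and bounded $\kappa$, the remainder is of order $d/n$ as soon as $r\log Q\lesssim m+p$ and $\bar M$ lies in the box. Appendix A.2 states two special cases.

The main term is optimal over all estimators.

**Theorem 2.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\le L$, and let $r\ge2$. Suppose that $\vartheta=\min\{\kappa,\ n/d,\ \min(m,p)/r\}$ exceeds a numerical constant. There is a sampling rule, using only past observations, for which $\Pi$ is always $\kappa$-regular and*
$$\inf_{\hat M}\ \sup_{\operatorname{rank}M^*\le r,\ \|M^*\|_\infty\le L}\mathbb E\|\hat M-M^*\|^2_{F,\Pi}\ge c\,\frac{\sigma^2d\log\vartheta}{n},$$
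*where $c>0$ is numerical.*

When $n\le mp$ we have $\vartheta=\min\{\kappa,n/d\}$. If also $\sigma\asymp L$ and $r\log Q\lesssim m+p$, Theorems 1 and 2 match in every parameter. Remark 9 removes the condition on $r$ by changing the law of the singular values.

Independent sampling does not remove the logarithm for tempered posteriors.

**Theorem 3.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, let $r\ge2$, and let $\lambda=tn$ with $0<t\le1/(2\sigma^2)$. In (1), let $\pi$ be any probability measure that does not depend on the sample; it may depend on $n$ and $r$. There are $c,C>0$, depending only on $t,\sigma,L$, such that if $\vartheta=\min\{n/d,\ \min(m,p)/r\}\ge C$, then*
$$\sup_{\Pi}\ \sup_{\operatorname{rank}M^*\le r,\ \|M^*\|_\infty\le L}\mathbb E\|\hat M_\lambda-M^*\|_{F,\Pi}^2\ge c\,\frac{d\log\vartheta}n,$$
*where the positions are i.i.d. with law $\Pi$.*

Theorem 3 covers the ordinary and tempered posterior means of every prior supported by the box, including that of Mai and Alquier (2015).

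## 3 Conclusion

The Student prior gives an oracle inequality with leading constant 1 under adaptive sampling, and its main remainder is minimax-optimal. For the estimators (1), the conjectured rate $d/n$ holds under near-uniform sampling when $r\log Q\lesssim m+p$, and fails under general sampling. We have not determined whether the term $r^2\log Q$ is needed for the Student prior. The constants are not optimized, and we make no computational claims.

## Appendix A

### A.1 Brief review of further related works

Alquier and Ridgway (2020) and Wang and Yang (2026) give other bounds for tempered posteriors in matrix completion. Our regularity condition is of the type used by Klopp (2014). Krishnamurthy and Singh (2014) design an adaptive sampling rule, whereas here the rule is arbitrary and unknown.

Several ideas in the proofs come from earlier work. Localizing the prior is due to Catoni (2007). Perturbing factors without changing the mean appears in Mai and Alquier (2015). Comparing with a point on the segment towards the oracle is the idea behind the star estimator of Audibert (2007). The sampling rule of Theorem 2 adapts the continuous-time construction of Lattimore (2023) for linear regression. The trees in Theorem 3 are the threshold trees of Littlestone (1988), which Feldman and Xiao (2014) used against fixed distributions over hypotheses.

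The additional ingredient is Lemma 8. It uses rotation invariance to move a distribution towards the oracle, at a cost that does not involve the prior mass near the oracle.

### A.2 Theoretical results in special cases

**Corollary 4.** *Let Assumptions 1 and 2 hold and take $\lambda=\lambda^*$. Each statement below holds with probability at least $1-\varepsilon$.*

*(a) For any sampling rule, $\gamma=0$ and $2\le n\le mp$, simultaneously for all $r$ and all $\bar M$ of rank at most $r$ with $\|\bar M\|_\infty\le mpL$,*
$$\|\hat M_\lambda-M^*\|_{F,\Pi}^2\le\|\bar M-M^*\|_{F,\Pi}^2+C\bar\sigma^2\,\frac{r(m+p)\log(mp)+\log(1/\varepsilon)}n .$$

*(b) For uniform sampling and $\gamma=1/2$, with $s_1\ge s_2\ge\cdots$ denoting singular values,*
$$\frac{\|\hat M_\lambda-M^*\|_F^2}{mp}\le\min_r\Big\{\frac{\sum_{j>r}s_j(M^*)^2}{mp}+C\bar\sigma^2\,\frac{r(m+p)+r^2\log Q+\log(1/\varepsilon)}n\Big\}.$$

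For (a), take $\kappa=\infty$ in Theorem 1. For (b), take $\kappa=1$ and a truncated singular value decomposition of $M^*$, whose entries are at most $L\sqrt{mp}$ in absolute value.

### A.3 Proofs

By rescaling we take $L=1$. We write $\rho(f)=\int f\,d\rho$ and $\|\cdot\|_\Pi=\|\cdot\|_{F,\Pi}$.

#### Three lemmas

A law on matrices is *invariant* if it is preserved by $M\mapsto OMO'^\top$ for all orthogonal $O,O'$. An invariant law is determined by the law of its singular values. Any randomized map on matrices can be made equivariant by applying Haar-distributed $O,O'$ before it and undoing them afterwards.

Put $w(M)=\sum_jj\log_+(Q^2s_j(M))$. The *cell* of $M$ is the set of matrices having the same integers $\lfloor Qs_j(M)\rfloor$ for all $j$.

**Lemma 5.** *For the prior (2) and all $M,A,B$,*
$$\pi(e^w)\le2,\qquad -\log\pi(\mathrm{cell}(M))\le24w(M)+\log4,\qquad w\Big(\frac{A+B}2\Big)\le4w(A)+4w(B).$$

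*Proof.* The last claim follows from Weyl's inequality, which bounds both $s_{2j-1}$ and $s_{2j}$ of $(A+B)/2$ by $\max\{s_j(A),s_j(B)\}$.

Transposition preserves the form of (2), so assume $m\le p$. Put $z_j=s_j/\tau$, $x_j=1/(1+z_j^2)$ and $b=(p-m-1)/2$. Let $\mathcal J_k$ be the law on $[0,1]^{m-k}$ with density
$$J_k^{-1}\prod_{i<j}|y_i-y_j|\prod_jy_j^{k+1/2}(1-y_j)^b,$$
with $J_m=1$. Lebesgue measure gives the singular values the weight $\prod_{i<j}|z_i^2-z_j^2|\prod_jz_j^{p-m}$. After a change of variables, $x_1<\dots<x_m$ are the order statistics of $\mathcal J_0$.

Selberg's formula (see Forrester and Warnaar, 2008) states that
$$\int_{[0,1]^l}\prod_{i<j}|y_i-y_j|\prod_jy_j^{\alpha-1}(1-y_j)^{\alpha'-1}dy=\prod_{j=0}^{l-1}\frac{\Gamma(\alpha+\frac j2)\Gamma(\alpha'+\frac j2)\Gamma(\frac{j+3}2)}{\Gamma(\alpha+\alpha'+\frac{l+j-1}2)\Gamma(\frac32)}.$$
For $1\le k\le m$, it gives
$$\frac{J_k}{J_{k-1}}=\frac{\Gamma(\frac32)}{\Gamma(k+\frac12)\,k!}\cdot\frac{\Gamma(\frac{m+k+2}2)}{\Gamma(\frac{m-k+3}2)}\cdot\frac{\Gamma(\frac{p+k+2}2)}{\Gamma(\frac{p-k+1}2)}\in[Q^{-2k},Q^{2k}].\tag{3}$$
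Indeed, the three factors are at most $1$, $Q^{k-1/2}$ and $Q^{k+1/2}$, and at least $\Gamma(3/2)/k!^2$, $1$ and $1/2$.

The density of the $k$ smallest points $(x_1,\dots,x_k)$ is
$$\frac{m!}{(m-k)!}\frac{J_k}{J_0}\prod_{i<j\le k}(x_j-x_i)\prod_{j\le k}x_j^{1/2}(1-x_j)^b\ \mathbb E_{y\sim\mathcal J_k}\prod_{i\le k,\,l}\Big(1-\frac{x_i}{y_l}\Big)_+.\tag{4}$$
For $x_k\le1/2$ it is at most $\prod_{j\le k}Q^{2j+1}x_j^{j-1/2}$. If exactly $k$ of the $z_j$ exceed $Q^2$, then $x_k<Q^{-4}$ and $e^w\le\prod_{j\le k}(Q^2\sqrt{x_j})^{-j}$. Hence
$$\pi(e^w)\le\sum_{k\ge0}\prod_{j=1}^kQ\int_0^{Q^{-4}}x^{(j-1)/2}dx\le\sum_{k\ge0}2^{-k}=2.$$

Now let the nonzero integers of the cell of $M$ be $c_1\ge\dots\ge c_k$, and put $u_j=2c_jQ^3$. Restrict each $z_j$, $j\le k$, to the interval $c_jQ^3+2(k-j)+[0,1]$. Restrict the other points to $y_l\ge Q^{-4}$. This event lies in the cell.

If $k<m$, then (3) gives
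$$\mathcal J_k\big(\min_ly_l<Q^{-4}\big)\le m\frac{J_{k+1}}{J_k}\int_0^{Q^{-4}}2y^{k+1/2}dy\le\frac12 .$$
On our event $x_i\le Q^{-6}$, so the last product in (4) is at least $1-m^2/Q^2\ge1/2$.

For $z\ge8$, the function $1/(1+z^2)$ decreases by at least $z^{-3}$ on $[z,z+1]$. So $x_j$ ranges over an interval of length at least $u_j^{-3}$, and $x_j-x_i\ge u_j^{-3}$ for $i<j$. Also $x_j^{1/2}(1-x_j)^b\ge u_j^{-2}$ and $Q^{-2j}\ge u_j^{-j}$. Integrating (4) gives
$$\pi(\mathrm{cell}(M))\ge\frac14\prod_{j\le k}u_j^{-4j-2}\ge\frac14\prod_{j\le k}u_j^{-6j}.$$
Finally, $Q^2s_j(M)\ge Qc_j$, so $u_j\le(Q^2s_j(M))^4$. ∎

**Lemma 6.** *Let $M'\sim\rho'$ and let $\mu'$ be any invariant law. There is a random $M''$ with $\|M''-M'\|_\infty\le1/Q$ whose law $\rho''$ satisfies*
$$KL(\rho'',\pi)\le KL(\rho',\mu')+24\rho'(w)+\log4.$$

*Proof.* Keep the singular vectors of $M'$ and redraw its singular values from $\pi(\cdot\mid\mathrm{cell}(M'))$. Make this map equivariant. It preserves the cell and moves $M'$ by at most $1/Q$ in operator norm.

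The map sends $\mu'$ to $\mu''=\sum_{\text{cells }A}\mu'(A)\pi(\cdot\mid A)$, whose density with respect to $\pi$ is at most $1/\pi(A)$ on $A$. By data processing, $KL(\rho'',\mu'')\le KL(\rho',\mu')$. Add $\rho''(\log(d\mu''/d\pi))$ and apply Lemma 5. ∎

**Lemma 7.** *Let $q\le\min(m,p)$. There is an invariant law $\mu$ with the following property. For every $B$ of rank at most $q$ and every $\delta\in(0,1]$, some random $Z$ of rank at most $q$ satisfies $\mathbb EZ=B$ and*
$$\operatorname{Var}Z_{ij}\le\delta^2v_{ij}(B)+\frac1n,\qquad v_{ij}(B):=\frac{\|B_{i\cdot}\|^2}p+\frac{\|B_{\cdot j}\|^2}m+\frac{\|B\|_F^2}{mp},$$
$$KL(\mathrm{law}(Z),\mu)\le q(m+p)\Big(\frac12+\log\frac1\delta\Big)+q\log\Big(5Q\Big(1+\frac{\|B\|_F^2}{mp}\Big)\Big).$$

*Proof.* Let $N_1,N_2$ be independent standard Gaussian matrices of sizes $m\times q$ and $p\times q$. Let $\mu$ be the law of $N_1\Lambda N_2^\top$, where $\Lambda$ is an independent diagonal matrix with i.i.d. standard Cauchy entries.

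Write $B=U\operatorname{diag}(a)V^\top$ with $U^\top U=m\mathbf I_q$ and $V^\top V=p\mathbf I_q$. With independent $\zeta_l$ uniform on $[-1/Q,1/Q]$, set
$$Z=(U+\delta N_1)\operatorname{diag}(a+\zeta)(V+\delta N_2)^\top.$$
Then $\mathbb EZ=B$ and
$$\operatorname{Var}Z_{ij}=\delta^2\sum_la_l^2(U_{il}^2+V_{jl}^2+\delta^2)+\frac1{3Q^2}\sum_l(U_{il}^2+\delta^2)(V_{jl}^2+\delta^2)\le\delta^2v_{ij}(B)+\frac{4mp}{3Q^2}.$$
The Gaussian factors contribute $q(m+p)(\delta^2/2+\log(1/\delta))$ to the divergence. Each diagonal entry contributes at most $\log(5Q(1+a_l^2))$. Data processing finishes the proof. ∎

#### Proof of Theorem 1

We take $c\le1$, so that $\lambda\le n$. We may assume $\lambda\ge d$, because the loss never exceeds 9. Put $\eta=10^{-5}$ and distinguish two cases:

- **Case A:** $\kappa/\gamma<\lambda\|\bar M\|_\infty^2/d$. Set $\beta=\gamma/\kappa$.
- **Case B:** otherwise. Set $\beta=0$.

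Let $\psi$ clip entries to $[-3,3]$, and let $f_y(x)=(Tx-y)^2+h(x)$. Define
$$R(M)=\sum_{ij}\Pi_{ij}f_{M^*_{ij}}(M_{ij}),\qquad F(M)=R(M)+\gamma g(M)-R(\bar M)-\gamma g(\bar M),$$
$$H(M)=\sum_{ij}\Pi_{ij}h(M_{ij})+\gamma g(M),\qquad \bar H=H(\bar M),$$
$$D_0(M)=\beta\,\frac{\|M-\bar M\|_F^2}{mp},\qquad D(M)=\|\psi M-\psi\bar M\|_\Pi^2+D_0(M).$$
The localized prior $\pi_0\propto e^{-\eta\lambda D_0}\pi$ is deterministic. Write
$$K(\rho)=KL(\rho,\pi_0)=KL(\rho,\pi)+\eta\lambda\rho(D_0)+\log\pi(e^{-\eta\lambda D_0}).\tag{5}$$
Steps 1 and 2 are deterministic and hold for each $\kappa$-regular $\Pi$.

**Step 1: a gain at the midpoint.** For $|y|\le1$, the function $f_y$ is 6-Lipschitz with values in $[0,10]$. Both $f_y(x)-x^2$ and $(x-Tx)^2-x^2$ are concave, since their derivatives are nonincreasing.

Replacing $(x+x')/2$ by $(Tx+Tx')/2$ changes $f_y$ by at most $10(h(x)+h(x'))$. To see this, use the Lipschitz bound if $|x|,|x'|\le3$, and the range of $f_y$ otherwise. The parallelogram identity and the convexity of $g$ now give
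$$F\Big(\frac{M+\bar M}2\Big)\le\frac{F(M)}2-\frac14\|TM-T\bar M\|_\Pi^2+10\big(H(M)+\bar H\big).$$
We also have $|\psi x-Tx|=h(x)\le1$ and
$$\frac{\|M-\bar M\|_F^2}{mp}\le3\big(\kappa\|TM-T\bar M\|_\Pi^2+g(M)+g(\bar M)\big)$$
in Case A. Hence $D\le6\|TM-T\bar M\|_\Pi^2+3(H+\bar H)$ in both cases, and
$$F\Big(\frac{M+\bar M}2\Big)\le\frac{F(M)}2-\frac{D(M)}{24}+\frac{81}8\big(H(M)+\bar H\big).\tag{6}$$

**Step 2: moving a distribution towards $\bar M$.**

**Lemma 8.** *For $\rho\in\{\pi_0,\hat\rho_\lambda\}$ there is a law $\rho^1$ with*
$$\lambda\rho^1(D)\le C\mathcal R,\qquad\lambda\rho^1(F)\le\eta\lambda\bar H+C\mathcal R,\qquad K(\rho^1)\le K(\rho)-\rho(w)+C\mathcal R.$$
*For $\rho=\hat\rho_\lambda$ there is also a law $\rho^{1/2}$ with*
$$\lambda\rho^{1/2}(D)\le2\lambda\rho(D)+C\mathcal R,\qquad K(\rho^{1/2})\le96K(\rho)+2\eta\lambda\rho(D)+C\mathcal R,$$
$$\lambda\rho^{1/2}(F)\le\lambda\rho\Big(\frac F2-\frac D{24}+11H+11\bar H\Big)+C\mathcal R.$$

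*Proof.* Both choices of $\rho$ have bounded density with respect to $\pi$. Their exponential factors make all the integrals in the statement finite.

Draw $M\sim\rho$. In Case A, let $P$ be a best Frobenius approximation of $M$ of rank at most $r$, chosen equivariantly. In Case B, let $P=0$. Put
$$B=\bar M-P,\qquad v=\sum_{ij}\Big(\Pi_{ij}+\frac1{mp}\Big)v_{ij}(B),\qquad\delta^2=\frac1{1+\lambda v/d}.$$
Given $(M,P)$, draw $Z$ from Lemma 7 with $q=\min(2r,m,p)$. For $\theta\in\{1/2,1\}$, set
$$M^\theta=(1-\theta)M+\theta\bar M,\qquad M'=(1-\theta)M+\theta(P+Z)=M^\theta+\theta(Z-B).$$
Let $\rho^\theta$ be the law of the matrix $M''$ that Lemma 6 builds from $M'$.

*Distance and risk.* Given $(M,P)$, the matrix $Z-B$ is centered and
$$\sum_{ij}\Big(\Pi_{ij}+\frac1{mp}\Big)\operatorname{Var}Z_{ij}\le\frac d\lambda+\frac2n\le\frac{2d}\lambda.\tag{7}$$
Thus $\mathbb ED(M'')\le2\mathbb ED(M^\theta)+Cd/\lambda$. The bounds on $D$ follow, because $D(M^1)=0$ and, by monotonicity of $\psi$, $D(M^{1/2})\le D(M)$.

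Next, $R(M'')\le R(M')+6/Q$ and $g(M'')\le(1+\eta)g(M')+C/Q^2$. The concavity noted in Step 1, together with (7), gives
$$\mathbb EF(M'')\le\mathbb EF(M^\theta)+\eta\gamma\,\mathbb Eg(M^\theta)+Cd/\lambda.$$
The bounds on $F$ follow from $F(\bar M)=0$ when $\theta=1$, and from (6) and the convexity of $g$ when $\theta=1/2$.

*Divergence.* Let $\pi'\propto e^w\pi$. Consider the reference experiment in which $M\sim\pi'$, $P$ is obtained from $M$ as above, and $Z\sim\mu$ is independent. In that experiment, $(1-\theta)M+\theta(P+Z)$ has an invariant law $\mu'$. Lemma 5 gives $KL(\rho,\pi')\le KL(\rho,\pi)-\rho(w)+\log2$. The chain rule, data processing and Lemma 6 then give
$$KL(\rho^\theta,\pi)\le KL(\rho,\pi)-\rho(w)+\mathbb E\,KL(\mathrm{law}(Z\mid M,P),\mu)+24\,\mathbb Ew(M')+\log8.\tag{8}$$

We have $q\le2r\le d\le\lambda$ and $\|B\|_F^2/(mp)\le v$. By Lemma 7, the conditional divergence in (8) is at most
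$$2d\log(1+\lambda v/d)+C\mathcal R.$$
In Case B, $v\le6\|\bar M\|_\infty^2$, so this is at most $C\mathcal R$.

In Case A, $\|B\|_F\le2\|M-\bar M\|_F$. The bounds on the marginals of $\Pi$ give
$$v\le\frac{6\kappa\|B\|_F^2}{mp}\le\frac{24\kappa^2}\gamma D_0(M).$$
For $a,u\ge0$ we have $2d\log(1+au/d)\le\eta u+2d\log(1+2a/\eta)$. So in both cases the conditional divergence is at most $\eta\lambda D_0(M)+C\mathcal R$.

The matrix $P+Z=\bar M+(Z-B)$ has rank at most $3r$. By (7) and Jensen's inequality,
$$\mathbb Ew(P+Z)\le9r^2\log\big(1+Q^2\sqrt{mp}\,(\|\bar M\|_\infty+2)\big)\le C\mathcal R.$$
Thus $\mathbb Ew(M')\le C\mathcal R$ for $\theta=1$. By Lemma 5, $\mathbb Ew(M')\le4\rho(w)+C\mathcal R$ for $\theta=1/2$. Combining (5) and (8),
$$K(\rho^\theta)\le K(\rho)+\big(96\cdot\mathbf 1_{\theta=1/2}-1\big)\rho(w)+\eta\lambda\rho^\theta(D)+C\mathcal R.$$
For $\theta=1$ this is the claimed bound. Since $K(\rho^1)\ge0$, it also shows that $\rho(w)\le K(\rho)+C\mathcal R$. Substituting this gives the bound for $\theta=1/2$. ∎

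**Step 3: a PAC-Bayesian bound.** We use Bernstein's inequality in the following form (Massart, 2007, (2.21)). If $\mathbb EW^2\le v$ and $\mathbb E|W|^k\le vk!b^{k-2}/2$ for $k\ge3$, then
$$\log\mathbb Ee^{s(W-\mathbb EW)}\le\frac{vs^2}{2(1-bs)},\qquad0<s<1/b.$$

Fix $M,M'$, and let $W_i$ be the $i$-th summand of $n(\hat R(M')-\hat R(M))$. Then
$$|W_i|\le(7+2|\mathcal E_i|)\,|\psi M-\psi M'|_{X_i},$$
and the last factor is at most 6. Conditionally on the past, the moment conditions hold with $v=C\bar\sigma^2\|\psi M-\psi M'\|_{\Pi^{(i)}}^2$ and $b=C\bar\sigma^2$.

Take $s=\lambda/(\eta n)$ and $c$ small enough. Conditioning successively on the past gives
$$\mathbb E\exp\Big\{\frac\lambda\eta\big[R(M)-R(M')-\hat R(M)+\hat R(M')\big]-\frac\lambda2\|\psi M-\psi M'\|_\Pi^2\Big\}\le1.$$
By Fubini's theorem and Markov's inequality, the integral of this exponential against $\pi_0\otimes\pi_0$ is at most $1/\varepsilon$ with probability at least $1-\varepsilon$. When $\kappa=\infty$ we have $\pi_0=\pi$, so this event does not involve $\bar M$ or $r$.

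Work on this event, and write $\hat\rho=\hat\rho_\lambda$. Apply the Donsker–Varadhan inequality to $\hat\rho\otimes\rho$, using $\|\psi M-\psi M'\|_\Pi^2\le2D(M)+2D(M')$. The posterior $\hat\rho$ minimizes $\lambda\rho(\hat R+\gamma g)+KL(\rho,\pi)$. With (5), we obtain for every $\rho$
$$\lambda\hat\rho(F)+(1-\eta)K(\hat\rho)-2\eta\lambda\hat\rho(D)\le\lambda\rho(F)+2K(\rho)+\eta\lambda\rho(D)+\log\frac1\varepsilon.\tag{9}$$

**Step 4: conclusion.** Put $\mathcal R'=\mathcal R+\log(1/\varepsilon)$. Apply (9) to the laws $\pi_0^1$ and $\hat\rho^{1/2}$ of Lemma 8. Since $K(\pi_0)=0$, we get
$$\lambda\hat\rho(F)+(1-\eta)K(\hat\rho)\le2\eta\lambda\hat\rho(D)+\eta\lambda\bar H+C\mathcal R',$$
$$\tfrac12\lambda\hat\rho(F)+\big(\tfrac1{24}-8\eta\big)\lambda\hat\rho(D)\le192K(\hat\rho)+11\lambda\big(\hat\rho(H)+\bar H\big)+C\mathcal R'.$$
Add $1/200$ times the second inequality to the first. The terms in $K(\hat\rho)$ and $\hat\rho(D)$ are then larger on the left and can be dropped. Therefore
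$$\hat\rho(F)\le\hat\rho(H)+\bar H+C\mathcal R'/\lambda.$$
By the definition of $F$, this says
$$\int\|TM-M^*\|_\Pi^2\,d\hat\rho\le\|T\bar M-M^*\|_\Pi^2+2\bar H+C\mathcal R'/\lambda.$$

For $|y|\le1$ we have $(x-y)^2\ge(Tx-y)^2+2h(x)+(x-Tx)^2$. Either hypothesis on $\bar M$ and $\gamma$ gives $2\gamma g(\bar M)\le\|\bar M-T\bar M\|_\Pi^2$. Hence
$$\|T\bar M-M^*\|_\Pi^2+2\bar H\le\|\bar M-M^*\|_\Pi^2.$$
Jensen's inequality gives the bound for $\hat M_\lambda$. ∎

**Remark 9.** The proof uses the prior only through invariance, Lemma 5 and the bound on $w(P+Z)$. Consider the invariant prior with singular values $c_j/Q$, where the integers $c_1\ge c_2\ge\dots\ge0$ have probability proportional to $\prod_{c_j\ge1}(Qc_j)^{-3}$. Since $\sum_{l\ge1}(Ql)^{-2}\le1/2$, this prior satisfies Lemma 5 with $w(M)=\sum_j\log_+(Q^2s_j(M))$. Theorem 1 then holds with $r$ in place of $r^2$. For $n\le mp$ and $\sigma\asymp L$, this matches Theorem 2 at every rank that theorem covers.

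#### Proof of Theorem 2

Assume $m\ge p$, transposing if necessary. Put $k=\lfloor r/2\rfloor$ and $G=\lfloor\sqrt\vartheta/2\rfloor$. Below, $o(1)$ refers to $G\to\infty$.

**The matrices.** Form $k$ blocks of columns. Each block has $G$ groups of $z=\lfloor p/(2kG)\rfloor\ge1$ columns, labelled by $G$ equally spaced points of $[-1,1]$. At least $p/2$ columns remain, and $M^*$ vanishes on them. Put
$$n_0=\Big\lfloor\frac n{4mkG^2}\Big\rfloor\ge1,\qquad\alpha=\frac\sigma{\sqrt{Gn_0}}.$$
A *strip* is the intersection of a row and a block. Independently for each strip, draw $b$ uniformly from $\{0,1\}$, and draw $u$ from $\mathcal N(0,G^{-1/2})$ conditioned on $|u|\le1$. On the group of that strip labelled $v$, let $M^*$ equal $\alpha b(u-v)$. Then $\operatorname{rank}M^*\le2k\le r$ and $\|M^*\|_\infty\le2\alpha\le1$.

**The sampling rule.** In each strip, take $G$ batches of $Gn_0$ observations. Batch $t$ is drawn uniformly from the group whose label $v_t$ is nearest to $\hat u_{t-1}$. Here $\hat u_0=0$ and
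$$\hat u_t=\frac{\sum_{s\le t}(Z_s+v_s)}{\sqrt G+t},$$
where $Z_s$ is the mean of batch $s$ divided by $\alpha$. Thus $Z_s=b(u-v_s)+\mathcal N(0,1)$. After the batches, take $n_0$ observations uniformly in the strip.

This uses at most $n/2$ observations in total. Draw the rest uniformly from the entries of the remaining columns.

Every entry of $\Pi$ is at least $\min\{n_0/(nGz),1/(2mp)\}\ge1/(4G^2mp)$. The row marginals equal $1/m$. The column marginals are at most $\max\{1/(2kz),2/p\}\le2G/p$. Since $4G^2\le\kappa$, the distribution $\Pi$ is $\kappa$-regular.

**The data hide $b$.** Fix a strip. Let $P_0$ be the law of its data when $b=0$. Let $P_1$ be their law when $b=1$ and $u\sim\mathcal N(0,G^{-1/2})$. Dropping the conditioning on $|u|\le1$ changes all probabilities by $o(1)$.

Under $P_1$, the law of $u$ given $t$ batches is $\mathcal N(\hat u_t,\omega_t)$ with $\omega_t=1/(\sqrt G+t)$. The variable $\hat u_t$ is centered Gaussian with variance at most $G^{-1/2}$. Since $|\hat u_{t-1}-v_t|\le2/G+(|\hat u_{t-1}|-1)_+$, we get
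$$\mathbb E_1\sum_t(\hat u_{t-1}-v_t)^2=o(1).$$
By convexity of the divergence, the last $n_0$ observations contribute at most $n_0\alpha^2/\sigma^2=1/G$ to $KL(P_1,P_0)$. The chain rule gives
$$KL(P_1,P_0)\le\sum_{t=1}^G\Big[\frac12\mathbb E_1(\hat u_{t-1}-v_t)^2+\frac{\omega_{t-1}^2}4\Big]+\frac1G=o(1).$$

**The two values of $b$ are far apart.** Under $P_1$, the sum $\sum_t(u-\hat u_{t-1})^2$ has mean $\sum_t\omega_{t-1}\ge\frac12\log G$. It is a sum of squares of centered Gaussian variables, so its second moment is at most three times its squared mean. The Paley–Zygmund inequality and the rounding bound above give
$$P_1\Big(\sum_t(u-v_t)^2\ge\tfrac15\log G\Big)\ge\tfrac1{12}-o(1).$$

For any estimator, let $\phi_t$ be the average of $\hat M/\alpha$ over group $v_t$ of the strip. The strip contributes at least $\sigma^2\sum_t(\phi_t-b(u-v_t))^2$ to $n\|\hat M-M^*\|_\Pi^2$. Data from outside the strip act as independent randomization.

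Put $A=(\log G)/25$. If $P_0(\sum_t\phi_t^2>A)\ge0.01$, the expected contribution is at least $\sigma^2A/200$. Otherwise, Pinsker's inequality gives $P_1(\sum_t\phi_t^2\le A)\ge0.99-o(1)$. By the triangle inequality, the contribution then exceeds $\sigma^2A$ with $P_1$-probability at least $0.07-o(1)$.

In both cases the expected contribution is at least $c\sigma^2\log G$. Summing over the $mk\ge d/6$ strips proves the theorem. ∎

#### Proof of Theorem 3

Assume $m\ge p$, and absorb $e^{-\lambda\gamma g}$ into $\pi$. Constants may now depend on $t$ and $\sigma$. Let $\mathcal M$ be $n$ times the supremum in the theorem. Put $\Delta=TM-M^*$ and $\hat\Delta=\hat M_\lambda-M^*$. For a collection $S$ of observations, define
$$\varphi_i(M)=t\big[\Delta_{X_i}^2-2\mathcal E_i\Delta_{X_i}+h(M_{X_i})\big],\qquad\mathcal F(S)=-\log\pi\big(e^{-\sum_{i\in S}\varphi_i}\big).$$
Let $\Phi(M^*,\Pi)=\mathbb E\mathcal F(S)$ for a sample of size $n$. Write $\langle\cdot\rangle_j$ for the posterior average after $j$ observations. Let $N_x$ and $S_x$ be the number of observations and the sum of the noise at entry $x$.

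**Step 1: two consequences of a small risk.** We have $|\varphi_n|\le C(1+|\mathcal E_n|)$. Therefore, for every nonnegative function $f$ of $M$ and $X_n$,
$$C^{-1}\mathbb E\langle f\rangle_{n-1}\le\mathbb E\langle f\rangle_n\le C\,\mathbb E\langle f\rangle_{n-1}.\tag{10}$$
Gaussian integration by parts gives
$$\mathbb E\,\mathcal E_i\hat\Delta_{X_i}=2t\sigma^2\,\mathbb E\big[\langle\Delta_{X_i}^2\rangle_n-\hat\Delta_{X_i}^2\big].$$
Hence
$$V:=n\,\mathbb E\langle\|\Delta\|_\Pi^2\rangle_{n-1}\le C\,\mathbb E\sum_x\big(N_x\hat\Delta_x^2+|S_x\hat\Delta_x|\big)\le C\big(\mathcal M+\sqrt{\mathcal M\,|\operatorname{supp}\Pi|}\big).\tag{11}$$
The last step is Cauchy–Schwarz, using $|\hat\Delta_x|\le3$, $\operatorname{Var}N_x\le n\Pi_x$ and $\mathbb ES_x^2=\sigma^2n\Pi_x$.

Let $M'$ have rank at most $r$ and $\|M'\|_\infty\le1$. For $s\in[0,1]$, the derivative of $\Phi(sM',\Pi)$ is $-2t\,\mathbb E\sum_xN_xM'_x\hat\Delta_x$. By Cauchy–Schwarz,
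$$|\Phi(M',\Pi)-\Phi(0,\Pi)|\le2t\Big(\mathcal M\sum_{x\in\operatorname{supp}\Pi}(n\Pi_x+1)(M'_x)^2\Big)^{1/2}.\tag{12}$$

**Step 2: the construction.** Put $k=\lfloor r/2\rfloor$ and $a=4/(1-e^{-t/8})$. Let $G=400^\ell$, with $\ell$ the largest integer such that $4aG^2\le\vartheta$. Put $N=mk\ell$, so that $N\ge cd\log\vartheta$.

A *tree* is a set of columns indexed by the strings of length less than $\ell$ over $\{0,2,\dots,18\}$. It has at most $G$ columns. For a string $s$, put $v(s)=\sum_js_j20^{-j}$. Choose $G$ disjoint blocks of $k$ disjoint trees each, and an entry $x_0$ in a further column.

For each block $b$, each of its trees and each row, draw an independent uniform string $s$ of length $\ell$. In that row and tree, let $M^b$ equal $v(s)-v(s')$ at column $s'$. Let $M^b$ vanish outside block $b$. Then $\operatorname{rank}M^b\le r$ and $\|M^b\|_\infty\le1$.

In the same row and tree, let the measure $\nu_b$ give mass $a400^j/n$ to column $(s_1,\dots,s_{j-1})$, for each level $j=1,\dots,\ell$. At that entry,
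$$M^b\in20^{-j}[s_j,s_j+1].\tag{13}$$
So $\nu_b$ has $N$ atoms and total mass at most $2amkG/n\le1/(2G)$. For $0\le b\le G$, let $\Pi^b$ be $\nu_1+\dots+\nu_b$ with the remaining mass placed at $x_0$.

Suppose that $\mathcal M\le\delta N$ for a small constant $\delta\le1$. For all distributions used below, (11) and (12) give
$$V\le C\sqrt{\delta G}\,N,\qquad|\Phi(M^b,\Pi^b)-\Phi(0,\Pi^b)|\le C\sqrt\delta\,N.\tag{14}$$

**Step 3: each block increases $\Phi$.** Let $S$ be a sample from $(M^b,\Pi^b)$. Form $S'$ by replacing each observation in block $b$ with a fresh observation at $x_0$. Then $S'$ is a sample from $(0,\Pi^{b-1})$. In $S\cup S'$, shared observations are counted once.

At $x_0$ the true entry is zero, so $h(M_{x_0})\le\Delta_{x_0}^2$. Jensen's inequality, (10) and $\Pi^b_{x_0}\ge1/2$ give
$$\mathbb E\mathcal F(S\cup S')-\mathbb E\mathcal F(S)\le2tn\,\mathbb E\big[\mathbf 1_{X_n\in\text{block }b}\langle\Delta_{x_0}^2\rangle_n\big]\le CV/G.\tag{15}$$

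Now condition on $S'$, on the noise, and on the row, tree and level of each observation in block $b$. These are independent of the strings of block $b$. The observations in that block satisfy
$$\sum_i\varphi_i\ge\sum_{x:N_x>0}\Big(\frac t2N_x\Delta_x^2-\frac{2tS_x^2}{N_x}\Big).$$
Fix $M$. By (13), $|\Delta_x|\ge20^{-j}/2$ at level $j$, unless $s_j$ takes one exceptional value determined by $M$ and $s_1,\dots,s_{j-1}$. Averaging over the digits one at a time gives
$$\mathbb E_{\text{strings}}\exp\Big(-\frac t2\sum_xN_x\Delta_x^2\Big)\le\prod_x\Big(\frac1{10}+e^{-tN_x400^{-j}/8}\Big),$$
where the product runs over the $N$ atoms and $j$ is the level of $x$.

The count $N_x$ is binomial with mean $a400^j$. By the choice of $a$, $\mathbb Ee^{-tN_x400^{-j}/8}\le e^{-4}$. Integrate over the posterior given $S'$ and apply Jensen's inequality. This gives
$$\mathbb E\mathcal F(S\cup S')-\mathbb E\mathcal F(S')\ge N\big[-\log(0.1+e^{-4})-2t\sigma^2\big]\ge N,\tag{16}$$
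where the expectation includes the strings. For $\delta$ small enough, (14), (15) and (16), summed over $b$, yield
$$\mathbb E\,\Phi(0,\Pi^G)-\Phi(0,\Pi^0)\ge GN/2.\tag{17}$$

**Step 4: the total increase is smaller.** Fix the strings, take $M^*=0$, and sample from $(1-s)\Pi^0+s\Pi^G$ with $0<s\le1$. Let $I_x$ be the expected increase of $\mathcal F$ when an observation at $x$ is added to $n-1$ such observations.

Jensen's inequality over the posterior gives $I_x\le2t\,\mathbb E\langle\Delta_x^2\rangle_{n-1}$. Jensen's inequality over the noise gives $I_x\ge0$, because $2t\sigma^2\le1$. With $\nu=\sum_b\nu_b$, it follows that
$$\frac{d\Phi}{ds}=n\sum_x\nu_x(I_x-I_{x_0})\le2tn\sum_x\nu_x\,\mathbb E\langle\Delta_x^2\rangle_{n-1}\le C\min\Big\{mkG^2,\frac Vs\Big\}.$$
Integrate over $s$, splitting at $G^{-2}$, and use (14):
$$\Phi(0,\Pi^G)-\Phi(0,\Pi^0)\le C\big(mk+\sqrt G\,N\log G\big).$$
This contradicts (17) when $G$ is large. Hence $\mathcal M>\delta N\ge cd\log\vartheta$. ∎
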